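\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bh}{\hat\beta}
\newcommand{\sh}{\hat\sigma}
\newcommand{\uh}{\hat u}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oc}{\Omega^{S^c}}
\newcommand{\Ou}{\underline{\Omega}}
\newcommand{\nn}[1]{\lVert #1\rVert_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{\bf The exact leading constant in oracle inequalities for square root regularization}
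\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sharp oracle inequality of \citet{SvdG} for square root regularization requires the penalty level to exceed the noise level by a factor $3(1+f)$, where $f$ grows with the norm of the unknown parameter. We remove all restrictions on the size of the signal and of the approximation error, and we find the optimal factor, which is $\sqrt2$. More precisely, if the factor is $c>1$, then for every norm the leading constant is asymptotically at most $\max\{1,1/(c^2-1)\}$, and in general it is no smaller. For the square root LASSO with Gaussian errors, $p=n^M$ variables and penalty level just above $\sqrt{2\log(p)/n}$, the best leading constant is $\max\{1,M-1\}$ in the limit. So for $M>2$ this estimator, unlike the LASSO with known variance, does not satisfy a sharp oracle inequality uniformly in the signal. For the square root SLOPE we obtain a sharp oracle inequality with a remainder of the minimax order $s\log(p/s)/n$.
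\end{abstract}

\smallskip
\noindent\textit{Square Root LASSO, Square Root SLOPE, Sharp Oracle Inequality, Leading Constant, Overfitting.}

\section{Introduction and Model}

Penalized least squares has to be tuned in proportion to the standard deviation of the noise, which is hard to estimate when there are more variables than observations. Square root regularization avoids this step. This paper determines what it costs to do so when the signal is not close to a sparse one.

We observe
\begin{equation}
Y=\mu^0+\epsilon\in\R^n,
\end{equation}
with an unknown mean $\mu^0$ and noise $\epsilon\neq0$, and we are given a fixed $n\times p$ matrix $X$. The linear model is the case $\mu^0=X\beta^0$. Write $\ip{u}{v}=u^Tv/n$ and $\nn{u}^2=\ip{u}{u}$. For a norm $\Omega$ on $\R^p$ and $\lambda>0$, let $\bh$ be any minimizer of
\begin{equation}\label{eq:est}
\nn{Y-X\beta}+\lambda\Omega(\beta).
\end{equation}
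The $\ell_1$-norm gives the square root LASSO of \citet{BCW11}, which coincides with the scaled LASSO of \citet{SZ}. An oracle inequality compares $\bh$ with a candidate $\beta$:
\[
\nn{X\bh-\mu^0}^2\le K\nn{X\beta-\mu^0}^2+\text{remainder}.
\]
It is called sharp if the leading constant $K$ equals one.

For penalized least squares, sharp inequalities hold for every mean as soon as the penalty level exceeds the dual norm of the noise, see \citet{KLT} and \citet{vdG14}. \citet{SvdG} proved a sharp inequality for \eqref{eq:est} with a weakly decomposable norm. Besides an assumption that excludes overfitting, their main theorem requires
\begin{equation}\label{eq:old}
\lambda>3(1+f)\lambda^m,\qquad f=\lambda\Omega(\beta^0)/\nn{\epsilon},
\end{equation}
where $\lambda^m$ is the noise level defined in \eqref{eq:lm} below. No choice of $\lambda$ satisfies \eqref{eq:old} once $\Omega(\beta^0)\ge\nn{\epsilon}/(3\lambda^m)$. A bound on the penalty of the truth is also assumed by \citet{vdGS} and \citet{OvdG}.

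Other results do without such a bound, but restrict the approximation error instead. For the $\ell_1$-norm, Theorem 1 of \citet{SZ} has leading constant one. It needs $\lambda^m\le(1-\tau_0)\lambda$, where $\tau_0^2\nn{\epsilon}^2$ is the oracle bound itself. \citet{BCW14} count the approximation error as part of the noise that $\lambda$ has to dominate. \citet{Der} obtains the minimax rate for the square root LASSO and the square root SLOPE when $\beta^0$ is exactly sparse, and \citet{MNW} allow for outliers in that model. The sharp inequalities with minimax remainder of \citet{BLT} use the variance.

This leaves the question whether \eqref{eq:est}, with a penalty level chosen without regard to the signal, satisfies a sharp inequality for every mean. The answer depends on the penalty level. Theorem \ref{th:main} is a deterministic inequality for every norm, and it covers the case where $\bh$ interpolates the data. It contains the theorem of \citet{SvdG}. When the remainder is small, it replaces \eqref{eq:old} by $\lambda>c\lambda^m$ with any fixed $c>\sqrt2$. For $1<c<\sqrt2$ it gives the leading constant $1/(c^2-1)$, up to a vanishing error. Theorem \ref{th:gauss} is the version for Gaussian errors. Theorem \ref{th:lower} shows that both $\sqrt2$ and $1/(c^2-1)$ are optimal, already for the square root LASSO in a Gaussian linear model with nearly orthogonal columns. To our knowledge this transition has not been described before.

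We use the notation
\begin{align*}
&\sh:=\nn{Y-X\bh}&&\text{the estimated standard deviation,}\\
&\sigma_n:=\nn{\epsilon},\quad \eb:=\epsilon/\sigma_n&&\text{the size and the direction of the noise,}\\
&\Delta_S&&\text{the vector $\Delta$ with its entries outside $S$ set to zero.}
\end{align*}
Dual norms carry a star, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$.

\section{Karush-Kuhn-Tucker Conditions}

Since overfitting will not be excluded, we need optimality conditions that remain valid when $\sh=0$.

\begin{lemma}\label{l:kkt}
There is $\uh\in\R^n$ with $\nn{\uh}\le1$ such that $Y-X\bh=\sh\uh$ and
\begin{equation}\label{eq:kkt}
\ip{\uh}{X\bh}=\lambda\Omega(\bh),\qquad \ip{\uh}{X\beta}\le\lambda\Omega(\beta)\quad\text{for all }\beta\in\R^p.
\end{equation}
\end{lemma}

\begin{proof}
With respect to $\ip{\cdot}{\cdot}$, the subgradients of $\nn{\cdot}$ at $r$ are the vectors $u$ with $\nn{u}\le1$ and $r=\nn{r}u$. Both terms in \eqref{eq:est} are finite and convex. By the sum and chain rules, some subgradient $\uh$ at $r=Y-X\bh$ satisfies $X^T\uh/n\in\lambda\partial\Omega(\bh)$. For a norm, this is \eqref{eq:kkt}.
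\end{proof}

From now on we fix a candidate $\beta\in\R^p$ and a function $\Psi:\R^p\to[0,\infty)$ with $\Psi(0)=0$. The function $\Psi$ measures the estimation error. If only prediction matters, one takes $\Psi=0$.

\begin{definition}
For $\theta\ge0$, let $\tau(\theta)$ be the smallest $\tau\ge0$ such that
\begin{equation}\label{eq:tau}
\theta\ip{\eb}{X\Delta}+\lambda\Omega(\beta)-\lambda\Omega(\beta+\Delta)+\Psi(\Delta)\le\tau\nn{X\Delta}\quad\text{for all }\Delta\in\R^p,
\end{equation}
with $\tau(\theta)=\infty$ if there is none. Put $T(c):=\sup_{0\le\theta\le c}\tau(\theta)$.
\end{definition}

Quantities of this type are known for $\Psi=0$. Up to scaling, $\tau(0)$ is the inverse design impact factor of \citet{BCW14} and the large signal bias of \citet{Bel}. For $\beta=0$, $\tau(\theta)$ is the noise barrier of \citet{Bel}. In denoising it is the distance to the subdifferential used by \citet{OH}.

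By \eqref{eq:kkt} we have $\lambda\Omega(\beta)-\lambda\Omega(\bh)\ge-\ip{\uh}{X(\bh-\beta)}$. Hence, whenever $\tau(\theta)<\infty$,
\begin{equation}\label{eq:key}
\ip{\theta\eb-\uh}{v}+\Psi(\bh-\beta)\le\tau(\theta)\nn{v},\qquad v:=X(\bh-\beta).
\end{equation}
The choice $\theta=0$ gives an upper bound on $\sh$ that does not involve $\Omega(\beta)$.

\begin{lemma}\label{l:sigma}
If $\tau(0)<1$, then $\sh^2\le\nn{Y-X\beta}^2/(1-\tau(0)^2)$.
\end{lemma}

\begin{proof}
We have $Y-X\beta=\sh\uh+v$ and $\nn{\sh\uh}=\sh$. By \eqref{eq:key},
\[
\nn{Y-X\beta}^2\ge\sh^2-2\sh\tau(0)\nn{v}+\nn{v}^2\ge(1-\tau(0)^2)\sh^2.\qedhere
\]
\end{proof}

\section{Sharp Oracle Inequalities for an arbitrary mean}

The main theorem makes no assumption on the norm. Weak decomposability is only needed to turn $T(c)$ into a familiar quantity. We take the following notions from \citet{vdG14}.

\begin{definition}
A set $S\subseteq\{1,\dots,p\}$ is allowed, and $\Omega$ is weakly decomposable for $S$, if some norm $\Oc$ on $\R^{|S^c|}$ satisfies
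\[
\Omega(\Delta)\ge\Ou(\Delta):=\Omega(\Delta_S)+\Oc(\Delta_{S^c})\quad\text{for all }\Delta\in\R^p.
\]
The effective sparsity is $\Gamma_\Omega^2(L,S)$, where $\Gamma_\Omega(L,\varnothing)=0$ and otherwise
\[
\Gamma_\Omega(L,S):=\sup\left\{\frac{\Omega(\Delta_S)}{\nn{X\Delta}}:\ \Delta_S\neq0,\ \Oc(\Delta_{S^c})\le L\,\Omega(\Delta_S)\right\}.
\]
\end{definition}

The noise level belonging to an allowed set is
\begin{equation}\label{eq:lm}
\lambda^m:=\max\left\{\Omega^*\big((X^T\eb)_S\big),\ \Omega^{S^c*}\big((X^T\eb)_{S^c}\big)\right\}/n.
\end{equation}
It satisfies $\ip{\eb}{X\Delta}\le\lambda^m\Ou(\Delta)$ for all $\Delta$.

\begin{lemma}\label{l:cone}
Let $S\supseteq\supp(\beta)$ be allowed and let $\Psi=\delta\lambda\Ou$. Let $c>0$ and $\delta,\nu_1,\nu_2,\rho\ge0$ with $\delta+\nu_2<1$. Suppose that
\[
c\ip{\eb}{X\Delta}\le\lambda\big[\nu_1\Omega(\Delta_S)+\nu_2\Oc(\Delta_{S^c})\big]+\rho\nn{X\Delta}\quad\text{for all }\Delta.
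\]
Then, for every $L\ge(1+\delta+\nu_1)/(1-\delta-\nu_2)$,
\[
T(c)\le\rho+(1+\delta+\nu_1)\lambda\Gamma_\Omega(L,S).
\]
\end{lemma}

\begin{proof}
Weak decomposability and the triangle inequality give
\begin{equation}\label{eq:tri}
\Omega(\beta)-\Omega(\beta+\Delta)\le\Omega(\Delta_S)-\Oc(\Delta_{S^c}).
\end{equation}
So for $0\le\theta\le c$ the left hand side of \eqref{eq:tau} is at most
\[
\rho\nn{X\Delta}+\lambda\big[(1+\delta+\nu_1)\Omega(\Delta_S)-(1-\delta-\nu_2)\Oc(\Delta_{S^c})\big].
\]
We may assume $\Gamma_\Omega(L,S)<\infty$. If the bracket is positive, then $\Oc(\Delta_{S^c})\le L\Omega(\Delta_S)$, and therefore $\Omega(\Delta_S)\le\Gamma_\Omega(L,S)\nn{X\Delta}$.
\end{proof}

One more quantity enters the theorem. Let
\[
b:=\mu^0-X\beta,\qquad \gamma:=\frac{\big(-\ip{\eb}{b}\big)_+}{\nn{b}}\in[0,1],
\]
with $\gamma=0$ if $b=0$. Thus $\gamma$ measures how far the noise points against the approximation error. For a non-random candidate and i.i.d.\ centred errors with variance $\sigma^2$ we have $\E\ip{\epsilon}{b}^2=\sigma^2\nn{b}^2/n$. Hence $\gamma$ is of order $n^{-1/2}$, however large $b$ is.

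\begin{theorem}\label{th:main}
Let $\Omega$ be any norm, and let $X$, $\mu^0$, $\epsilon\ne0$, $\lambda>0$ and $\beta$ be arbitrary.
\begin{enumerate}
\item[(i)] If $\sh>0$, then
\[
\nn{X\bh-\mu^0}^2+2\sh\Psi(\bh-\beta)\le\nn{X\beta-\mu^0}^2+\sh^2\tau(\sigma_n/\sh)^2.
\]
\item[(ii)] Let $c>1$ be such that $k:=(1+T(c))/c<1$. Put
\[
K:=\max\left\{1,\frac{\min\{1,k+\gamma\}^2}{1-k^2}\right\},\qquad
c_0:=\min\left\{c,\frac{1+\gamma}{1-\gamma}\big(1+2T(c)\big)\right\},
\]
where $c_0=c$ if $\gamma=1$. Then, whatever the value of $\sh\ge0$,
\begin{equation}\label{eq:main}
\nn{X\bh-\mu^0}^2+2\Big(\sh\vee\frac{\sigma_n}{c}\Big)\Psi(\bh-\beta)\le K\nn{X\beta-\mu^0}^2+\sh^2T(c_0)^2.
\end{equation}
In particular $K=1$ if $k+\gamma\le1/\sqrt2$.
\item[(iii)] If in (ii) also $\nn{b}\le(1-k)\sigma_n$, then $\sh\ge\sigma_n/c$, and \eqref{eq:main} holds with $1$ in place of $K$.
\end{enumerate}
\end{theorem}

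Part (i) is the argument of \citet{KLT}, applied at the random penalty level $\lambda\sh$ as in \citet{SvdG}. It is of no use when $\sh$ is small, because the penalty then no longer dominates the noise. The new step is Case 2 below, which shows that a small $\sh$ forces a large approximation error.

\begin{proof}
Write $\Delta=\bh-\beta$, $v=X\Delta$ and
\[
d:=X\bh-\mu^0=\epsilon-\sh\uh,\qquad\text{so that } v=d+b.
\]
Suppose first that $\sh>0$. Let $\theta=\sigma_n/\sh$ and assume $\tau(\theta)<\infty$, since (i) is trivial otherwise. We multiply \eqref{eq:key} by $2\sh$ and use $\nn{d}^2-\nn{b}^2=2\ip{d}{v}-\nn{v}^2$. This gives
\begin{equation}\label{eq:basic}
\nn{d}^2+2\sh\Psi(\Delta)\le\nn{b}^2+\nn{v}\big(2\sh\tau(\theta)-\nn{v}\big).
\end{equation}
The last term is at most $\sh^2\tau(\theta)^2$, which proves (i). For (ii) we split according to the size of $\sh$.

\medskip\noindent\underline{Case 1:} $\sh\ge\sigma_n/c$, that is, $\theta\le c$. We prove \eqref{eq:main} with leading constant one. If $\theta\le c_0$, this follows from (i). If $\theta>c_0$, then $c_0<c$, so $\gamma<1$ and $\theta>\frac{1+\gamma}{1-\gamma}(1+2T(c))$. As $\nn{b}\le\nn{v}+\sigma_n+\sh$, we have
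\[
\nn{v}\ge\ip{\eb}{d+b}\ge\sigma_n-\sh-\gamma\big(\nn{v}+\sigma_n+\sh\big).
\]
It follows that
\[
\nn{v}\ge\frac{1-\gamma}{1+\gamma}\,\sigma_n-\sh\ge2\sh T(c)\ge2\sh\tau(\theta).
\]
So the last term in \eqref{eq:basic} is not positive.

\medskip\noindent\underline{Case 2:} $\sh<\sigma_n/c$. Let $\bar v=v/\nn{v}$, with $\bar v=0$ if $v=0$, and define
\[
w:=\epsilon-\frac{\sigma_n}{c}\big(\uh+T(c)\bar v\big).
\]
We need three properties of $w$. First, \eqref{eq:key} with $\theta=c$ gives
\begin{equation}\label{eq:w1}
\frac{\sigma_n}{c}\Psi(\Delta)\le-\ip{w}{v}.
\end{equation}
Second, $d-w=(\sigma_n/c-\sh)\uh+(\sigma_n/c)T(c)\bar v$, and both coefficients are non-negative. Hence
\begin{equation}\label{eq:w2}
\nn{d-w}\le k\sigma_n-\sh\le k(\sigma_n-\sh)\le k\nn{d}.
\end{equation}
Third, $\nn{w-\epsilon}\le k\sigma_n$. Write $w=w_1\eb+w_\perp$ with $w_\perp$ orthogonal to $\eb$. Then $w_1\ge(1-k)\sigma_n>0$. The distance from $\epsilon$ to the line $\R w$ equals $\sigma_n\nn{w_\perp}/\nn{w}$, and it is at most $k\sigma_n$. Thus $\nn{w_\perp}\le k\nn{w}$, and
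\[
-\ip{w}{b}\le\big(\gamma w_1+\nn{w_\perp}\big)\nn{b}\le(\gamma+k)\nn{w}\nn{b}.
\]
Together with the Cauchy-Schwarz inequality, this shows
\begin{equation}\label{eq:w3}
-\ip{w}{b}\le\kappa\nn{w}\nn{b},\qquad\kappa:=\min\{1,k+\gamma\}.
\end{equation}

Now let $Q:=\nn{d}^2+2(\sigma_n/c)\Psi(\Delta)$. By \eqref{eq:w1} and \eqref{eq:w3},
\begin{align}
Q&\le\nn{d}^2-2\ip{w}{d+b}=\nn{d-w}^2-\nn{w}^2-2\ip{w}{b}\nonumber\\
&\le\nn{d-w}^2+\kappa^2\nn{b}^2.\label{eq:Q}
\end{align}
By \eqref{eq:w2} we have $\nn{d-w}^2\le k^2Q$. Hence $Q\le\kappa^2\nn{b}^2/(1-k^2)$, and (ii) is proved.

\medskip
In Case 2 we also have $\sh<k\sigma_n$ and $Q\ge(\sigma_n-\sh)^2$. So \eqref{eq:Q} and \eqref{eq:w2} give
\[
\nn{b}^2\ge(\sigma_n-\sh)^2-(k\sigma_n-\sh)^2=(1-k)\sigma_n\big((1+k)\sigma_n-2\sh\big)>(1-k)^2\sigma_n^2.
\]
Under the condition of (iii) we are therefore in Case 1.
\end{proof}

Lemma \ref{l:cone} with $\nu_1=\nu_2=c\lambda^m/\lambda$ and $\rho=0$, together with Lemma \ref{l:sigma}, turns part (ii) into the following statement.

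\begin{corollary}\label{c:wd}
Let $S\supseteq\supp(\beta)$ be allowed, $0\le\delta<1$, $c>1$ and $(1-\delta)\lambda>c\lambda^m$. Put
\[
L:=\frac{(1+\delta)\lambda+c\lambda^m}{(1-\delta)\lambda-c\lambda^m},\qquad
\bar\tau:=\big((1+\delta)\lambda+c\lambda^m\big)\Gamma_\Omega(L,S),\qquad \bar k:=\frac{1+\bar\tau}{c}.
\]
If $\bar k<1$, then
\[
\nn{X\bh-\mu^0}^2+\frac{2\delta\lambda\sigma_n}{c}\,\Ou(\bh-\beta)
\le\max\left\{1,\frac{(\bar k+\gamma)^2}{1-\bar k^2}\right\}\nn{X\beta-\mu^0}^2+\sh^2\bar\tau^2.
\]
If $\bar\tau<1$, then $\sh^2\le\nn{Y-X\beta}^2/(1-\bar\tau^2)$.
\end{corollary}

For instance, the inequality is sharp if $c=2$, $\bar\tau\le1/5$ and $\gamma\le1/10$. It is sharp for any $c>\sqrt2$ once $\bar\tau$ and $\gamma$ are small enough. As the statement is deterministic, it holds simultaneously for all pairs $(\beta,S)$ that meet its conditions.

\begin{remark}
The theorem of \citet{SvdG} is contained in part (i). Their assumptions serve to provide numbers $\lambda^*$ and $\tilde\lambda=\lambda(1+f)$ with $\lambda^m<\lambda^*\le\lambda\sh/\sigma_n\le\tilde\lambda$. Given such numbers, let $\theta=\sigma_n/\sh$ and
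\[
\Psi(\Delta)=\delta\theta\big[(\lambda^*+\lambda^m)\Omega(\Delta_S)+(\lambda^*-\lambda^m)\Oc(\Delta_{S^c})\big].
\]
By \eqref{eq:tri}, the left hand side of \eqref{eq:tau} is at most
\[
\theta\big[(1+\delta)(\tilde\lambda+\lambda^m)\Omega(\Delta_S)-(1-\delta)(\lambda^*-\lambda^m)\Oc(\Delta_{S^c})\big].
\]
Hence $\sh\tau(\theta)\le\sigma_n(1+\delta)(\tilde\lambda+\lambda^m)\Gamma_\Omega(L_S,S)$, where $L_S$ is the ratio of the two coefficients in the last bracket. Inserting this in (i) gives their inequality with the same constants.
\end{remark}

\noindent\textbf{On the leading constant:}\\
Equality in \eqref{eq:main} can occur with $K>1$. Let $p=1$, $X=Y/\nn{Y}$, $\lambda\Omega=|\cdot|$, $\beta=0$ and $\Psi=0$, and suppose that $\ip{\eb}{X}=1/c$. Then $T(c)=0$, and the interpolating value $\bh=\nn{Y}$ is a minimizer, with squared error $\sigma_n^2$. If $\mu^0$ is orthogonal to $\epsilon$, then $\nn{\mu^0}^2=(c^2-1)\sigma_n^2$, and we have equality for every $c\le\sqrt2$. If $\mu^0$ is orthogonal to $Y$, then $\nn{\mu^0}^2=(1-c^{-2})\sigma_n^2$, and we have equality for every $c$. So without some control of $\gamma$ no factor $c$ guarantees sharpness. In these examples the design depends on the noise. Section \ref{s:lower} gives a lower bound for fixed designs.

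\medskip
\noindent\textbf{On the remainder:}\\
For every norm and every design, strong signals attain the remainder in part (i). For penalized least squares, limits of this kind are due to \citet{OH} and \citet{Bel}.

\begin{proposition}
Let $\Psi=0$. Suppose that $\tau(0)<1$ and that $1+T(c)<c$ for some $c$. Keep $\epsilon$ fixed, and let $\bh_t$ and $\sh_t$ belong to the mean $\mu^0=tX\beta$. Then
\[
\nn{X(\bh_t-t\beta)}-\sh_t\,\tau(\sigma_n/\sh_t)\to0\qquad(t\to\infty).
\]
\end{proposition}

\begin{proof}
By homogeneity, the candidates $t\beta$ with $t>0$ all have the same function $\tau$. Theorem \ref{th:main}(iii) and Lemma \ref{l:sigma} show that $\sh_t\ge\sigma_n/c$ and that $\sh_t$ is bounded. So $v_t:=X(\bh_t-t\beta)=\epsilon-\sh_t\uh_t$ is bounded. Part (i) gives $\nn{v_t}\le\sh_t\tau(\sigma_n/\sh_t)$.

For the reverse inequality, take any sequence $t\to\infty$ along which $\uh_t$ converges, say to $u$. By \eqref{eq:kkt} and \eqref{eq:tau},
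\[
\ip{\uh_t}{tX\beta+v_t}=\lambda\Omega(\bh_t)\ge t\lambda\Omega(\beta)-\tau(0)\nn{v_t}.
\]
Dividing by $t$ gives $\ip{u}{X\beta}\ge\lambda\Omega(\beta)$. Moreover $\ip{u}{X(\beta+\Delta)}\le\lambda\Omega(\beta+\Delta)$ for all $\Delta$, by \eqref{eq:kkt}. Hence $\tau(\theta)\le\nn{\theta\eb-u}$ for all $\theta$, and so $\sh_t\tau(\sigma_n/\sh_t)\le\nn{v_t}+\sh_t\nn{\uh_t-u}$.
\end{proof}

The factor $\sh^2$ in the remainder is observable. In the linear model it is never larger than $(1+f)^2\sigma_n^2$, by comparison of \eqref{eq:est} at $\bh$ and $\beta^0$. It can also be bounded by Lemma \ref{l:sigma}, applied to $\beta$ or to any other candidate, such as $\beta^0$. In general it cannot be replaced by a multiple of $\sigma_n^2$.

To see this, take $X=\sqrt nI_n$, the $\ell_1$-norm and $\Psi=0$. Let $\beta$ have $s$ non-zero entries, where $\lambda^2s<1$ and $\lambda^2(n-s)\ge2\vee c^2$. Let $b$ and $\epsilon$ be orthogonal and vanish on $\supp(\beta)$, and let each have entries of constant modulus elsewhere. Then $\tau(\theta)=\lambda\sqrt s$ for $\theta\le c$. If the non-zero entries of $\beta$ are large, the optimality conditions are solved by $\bh=\beta-\lambda\sh\operatorname{sign}(\beta)$, with
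\[
\sh^2=\frac{\sigma_n^2+\nn{b}^2}{1-\lambda^2s},\qquad \nn{X\bh-\mu^0}^2=\nn{b}^2+\sh^2\lambda^2s.
\]
So Lemma \ref{l:sigma} and the sharp form of \eqref{eq:main} are both equalities, for every value of $\nn{b}$.

\medskip
\noindent\textbf{On Gaussian errors:}\\
For the rest of the paper, $\epsilon=\sigma\xi$ with $\xi\sim\mathcal N(0,I_n)$ and unknown $\sigma>0$. For an allowed set $S$, $a>0$ and $0\le\nu\le1$, define
\[
\mathcal T(a,\nu):=\Big\{x\in\R^n:\ a\ip{x}{X\Delta}\le\lambda\big[\nu\Omega(\Delta_S)+\Oc(\Delta_{S^c})\big]\text{ for all }\Delta\Big\}.
\]
On this set the penalty dominates the noise by the factor $a$. \citet{SvdG} ask that a set of this kind has probability close to one. \citet{BLT} observed that, by concentration, probability $1/2$ is enough. We use that even an exponentially small probability is enough.

\begin{lemma}\label{l:conc}
Let $\Prob(\xi\in\mathcal T(a,\nu))\ge e^{-q}$ and $t>0$. With probability at least $1-e^{-t}$, all $\Delta\in\R^p$ satisfy
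\[
\ip{\xi}{X\Delta}\le\frac{\lambda}{a}\big[\nu\Omega(\Delta_S)+\Oc(\Delta_{S^c})\big]+2\sqrt{\frac{q+t}{n}}\,\nn{X\Delta}.
\]
\end{lemma}

\begin{proof}
The Euclidean distance $F$ from $\xi$ to the closed set $\mathcal T(a,\nu)$ is a $1$-Lipschitz function of $\xi$. So $\Prob(F\ge\E F+y)$ and $\Prob(F\le\E F-y)$ are both at most $e^{-y^2/2}$ for $y\ge0$ \citep[Theorem 5.6]{BLM}. The second bound with $y=\E F$ gives $\E F\le\sqrt{2q}$. The first then gives $F\le\sqrt{2q}+\sqrt{2t}\le2\sqrt{q+t}$ with probability at least $1-e^{-t}$. Write $\xi$ as a point of $\mathcal T(a,\nu)$ plus a vector of Euclidean length $F$, and apply the Cauchy-Schwarz inequality to the latter.
\end{proof}

For $a>1$ and $\eta>0$ let
\[
K_\eta(a):=\begin{cases}1&\text{if }a>\sqrt2,\\ (1+\eta)/(a^2-1)&\text{if }1<a\le\sqrt2.\end{cases}
\]

\begin{theorem}\label{th:gauss}
Let $1<a_0\le a$ and $\eta>0$. There are constants $L$ and $C$, depending only on $a_0$, $a$ and $\eta$, with the following property. Let $S$ be allowed, $0\le\nu\le1$, $0\le q_0\le q$ and $t>0$. Assume that
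\begin{gather*}
\Prob\big(\xi\in\mathcal T(a,1)\big)\ge e^{-q},\qquad \Prob\big(\xi\in\mathcal T(a_0,\nu)\big)\ge e^{-q_0},\\
\lambda^2\Gamma_\Omega^2(L,S)+\frac{q+t}{n}\le\frac1C.
\end{gather*}
Then for every $\mu^0\in\R^n$, every $\sigma>0$ and every non-random $\beta$ with $\supp(\beta)\subseteq S$, with probability at least $1-5e^{-t}$,
\begin{align*}
\nn{X\bh-\mu^0}^2+\frac{\sigma\lambda}{C}\,\Ou(\bh-\beta)&\le K_\eta(a)\nn{X\beta-\mu^0}^2\\
&\quad+\sh^2\Big[(1+\eta)(1+\nu)^2\lambda^2\Gamma_\Omega^2(L,S)+C\,\frac{q_0+t}{n}\Big]
\end{align*}
and $\sh^2\le(1+\eta)\big(\sigma^2+\nn{X\beta-\mu^0}^2\big)$.
\end{theorem}

The exponent $q$ does not appear in the remainder. The factor $a$, which determines the leading constant, is therefore only needed on an event of probability $e^{-o(n)}$.

\begin{proof}
Choose $c$ and $c_1$ with $1<c_1<a_0$, $c_1\le c<a$ and $1/(c^2-1)<K_\eta(a)$. Then choose $0<\delta<1/2$ such that
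\[
\frac ca\vee\frac{c_1}{a_0}\le(1-\delta)(1-2\delta),\qquad(1+\delta)^3\le1+\eta.
\]
Put $L=3/\delta$, $\Gamma=\Gamma_\Omega(L,S)$ and $\Psi=\delta\lambda\Ou$. With probability at least $1-5e^{-t}$, the conclusion of Lemma \ref{l:conc} holds for both sets, and
\[
-2\sqrt{t/n}\le\nn{\xi}^2-1\le2\sqrt{t/n}+2t/n,\qquad|\ip{\xi}{b}|\le\sqrt{2t/n}\,\nn{b}.
\]
Here each bound on $\nn{\xi}^2$ fails with probability at most $e^{-t}$ by \citet[Lemma 1]{LM}. So does the last bound, since $\Prob(|Z|>y)\le e^{-y^2/2}$ for a standard normal $Z$. We work on this event. Below, how large $C$ has to be depends only on $a_0$, $a$ and $\eta$.

For large $C$ we have $\nn{\xi}\ge1-\delta$. Since $\eb=\xi/\nn{\xi}$, Lemma \ref{l:cone} applies to $c$ with $(\nu_1,\nu_2)=(1,1-2\delta)$, and to $c_1$ with $(\nu_1,\nu_2)=(\nu,1-2\delta)$. It gives
\[
T(c)\le3\lambda\Gamma+2a\sqrt{\frac{q+t}{n}},\qquad
T(c_1)\le(1+\delta)(1+\nu)\lambda\Gamma+2a\sqrt{\frac{q_0+t}{n}}.
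\]
Thus $T(c)\le(3+2a)/\sqrt C$, and also $\gamma\le2\sqrt{2/C}$. As $T(c)$ and $\gamma$ tend to zero, the quantities in Theorem \ref{th:main}(ii) satisfy $k\to1/c$, $c_0\to1$ and $(k+\gamma)^2/(1-k^2)\to1/(c^2-1)$. For large $C$ we therefore have $k<1$, $c_0\le c_1$ and $K\le K_\eta(a)$. The oracle inequality now follows from \eqref{eq:main}, from $\sigma_n/c\ge(1-\delta)\sigma/a$, and from
\[
T(c_0)^2\le T(c_1)^2\le(1+\delta)^3(1+\nu)^2\lambda^2\Gamma^2+4a^2(1+1/\delta)\frac{q_0+t}{n}.
\]
Finally, Lemma \ref{l:sigma} gives
\[
(1-T(c)^2)\,\sh^2\le\nn{b}^2+\sigma^2\nn{\xi}^2+\sqrt{2t/n}\,\big(\sigma^2+\nn{b}^2\big),
\]
which for large $C$ implies the bound on $\sh^2$.
\end{proof}

\section{Examples}

\subsection*{Group norms and structured sparsity}

Let $S$ be allowed for $\Omega$. The distribution of $V=\sigma_n\lambda^m/\sigma$ does not depend on $\sigma$, and $V\le\lambda/a$ implies $\xi\in\mathcal T(a,1)$. Suppose that
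\[
\boxed{\lambda\ge a\cdot\operatorname{median}(V),\qquad a>\sqrt2.}
\]
Then Theorem \ref{th:gauss}, with $a_0=a$, $\nu=1$ and $q=q_0=\log2$, gives a sharp inequality for every mean. This covers the group, sparse group and structured sparsity norms considered by \citet{SvdG}. The penalty level does not depend on the confidence level.

\subsection*{Sorted $\ell_1$-norms}

From here on the columns of $X$ satisfy $\nn{X_j}\le1$. For weights $\lambda_1\ge\dots\ge\lambda_p>0$ we use the penalty
\[
\lambda\Omega(\beta)=J(\beta):=\sum_{j=1}^p\lambda_j|\beta|_{(j)}
\]
of \citet{Bog}, where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$ are the ordered absolute entries. Let $s=|S|$. By the rearrangement inequality, every $S$ is allowed for $J$, with $J^{S^c}(\Delta_{S^c})=\sum_{j=1}^{p-s}\lambda_{s+j}|\Delta_{S^c}|_{(j)}$ \citep{SvdG}. For $s\ge1$ we define the compatibility constant $\phi(L,S)$ by
\[
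\lambda^2\Gamma^2_\Omega(L,S)=\Gamma_J^2(L,S)=\frac{\lambda_1^2+\dots+\lambda_s^2}{\phi^2(L,S)}.
\]
It is at least the infimum of $\nn{X\Delta}/\lVert\Delta_S\rVert_2$ over the cone $J^{S^c}(\Delta_{S^c})\le LJ(\Delta_S)$. For constant weights it is the usual compatibility constant. Finally, let
\[
\omega_j:=1+\sqrt{2\log(4p/j)},\qquad j=1,\dots,p.
\]

\begin{proposition}\label{p:sidak}
Let $a>0$, and let $h$ be an integer with $s\vee1\le h\le p$. If $\sqrt n\,\lambda_j\ge a\,\omega_{j\vee h}$ for all $j$, then
\[
\Prob\big(\xi\in\mathcal T(a,1/\omega_h)\big)\ge e^{-3h}.
\]
\end{proposition}

We use the Khatri-\v Sid\'ak lemma: if $\mathcal A\subseteq\R^n$ is closed, convex and symmetric, and $\mathcal H=\{x:|g^Tx|\le y\}$ is a slab, then $\Prob(\xi\in\mathcal A\cap\mathcal H)\ge\Prob(\xi\in\mathcal A)\Prob(\xi\in\mathcal H)$. This is a special case of the Gaussian correlation inequality of \citet{Roy}. Combining the lemma with concentration is an idea known from discrepancy theory, see \citet{Rot}.

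\begin{proof}
The variables $z_i=X_i^T\xi/\sqrt n$ are centred Gaussian with variance at most one. The function $\psi(y)=\exp\big((|y|-1)_+^2/2\big)$ is even and convex. For a standard normal $Z$,
\begin{equation}\label{eq:psi}
\E\psi(z_i)\le\E\psi(Z)=\Prob(|Z|\le1)+\sqrt{2/(\pi e)}<1.2.
\end{equation}
Consider the conditions
\[
\sum_{i=1}^p\psi(z_i)\le2p,\qquad|z_i|\le\sqrt{2\log(2p/h)}\ \ (i\le p),\qquad|z_i|\le1\ \ (i\in S).
\]
The first defines a symmetric convex set, which has probability at least $0.4>e^{-1}$ by Markov's inequality. Each of the next $p$ conditions defines a slab of probability at least $1-h/(2p)\ge e^{-h/p}$. Each of the last $s$ defines a slab of probability at least $e^{-1}$. So all of them hold with probability at least $e^{-1-h-s}\ge e^{-3h}$.

Assume that they hold. Let $\bar z_j$ be the average of the $j$ largest values of $|z_i|$ with $i\notin S$. Jensen's inequality gives $j\psi(\bar z_j)\le2p$. Together with the second condition and $(s+j)\vee h\le2(j\vee h)$, this yields
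\[
\bar z_j\le1+\sqrt{2\log\frac{2p}{j\vee h}}\le\omega_{(s+j)\vee h}\le\frac{\sqrt n}{a}\lambda_{s+j}\le\frac{\sqrt n}{aj}\sum_{i=1}^j\lambda_{s+i}.
\]
Rearrangement and summation by parts now give $a\,z_{S^c}^T\Delta_{S^c}\le\sqrt n\,J^{S^c}(\Delta_{S^c})$. On $S$ we have $a\,z_S^T\Delta_S\le a\lVert\Delta_S\rVert_1\le\sqrt n\,J(\Delta_S)/\omega_h$. Since $\ip{\xi}{X\Delta}=z^T\Delta/\sqrt n$, it follows that $\xi\in\mathcal T(a,1/\omega_h)$.
\end{proof}

\subsection*{Square Root SLOPE}

We choose the weights
\[
\boxed{\lambda_j=\frac{a}{\sqrt n}\Big(1+\sqrt{2\log(4p/j)}\Big),\qquad a>1.}
\]

\begin{corollary}[Square Root SLOPE]
For $\eta>0$ there are $L$ and $C$, depending only on $a$ and $\eta$, such that the following holds. Let $|S|=s\ge1$, $t>0$ and
\[
r:=\frac{a^2s\big(4+\sqrt{2\log(4p/s)}\big)^2}{n\,\phi^2(L,S)},\qquad r+\frac{s+t}{n}\le\frac1C.
\]
Then for every $\mu^0$, every $\sigma$ and every non-random $\beta$ supported in $S$, with probability at least $1-5e^{-t}$,
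\begin{multline*}
\nn{X\bh-\mu^0}^2+\frac{\sigma}{C}\big[J(\bh_S-\beta)+J^{S^c}(\bh_{S^c})\big]\\
\le K_\eta(a)\nn{X\beta-\mu^0}^2+\sh^2\Big[(1+\eta)r+C\,\frac{s+t}{n}\Big],
\end{multline*}
and $\sh^2\le(1+\eta)(\sigma^2+\nn{X\beta-\mu^0}^2)$. The inequality is sharp if $a>\sqrt2$.
\end{corollary}

\begin{proof}
By Proposition \ref{p:sidak} with $h=s$, Theorem \ref{th:gauss} can be used with $a_0=a$, $\nu=1/\omega_s$ and $q=q_0=3s$. From $s!\ge(s/e)^s$ and Minkowski's inequality we get
\[
\sum_{j\le s}\omega_j^2\le s\big(1+\sqrt{2\log(4ep/s)}\big)^2\le s(\omega_s+1)^2.
\]
As $(1+1/\omega_s)(\omega_s+1)\le\omega_s+3$, this gives $(1+\nu)^2\Gamma_J^2(L,S)\le r$. It remains to multiply the constant $C$ of Theorem \ref{th:gauss} by three.
\end{proof}

\citet{Der} obtains the order of this remainder for exactly sparse $\beta^0$, with weights at least $(16+4\sqrt2)\sqrt{\log(2p/j)/n}$. The corollary allows every mean, and it also identifies the constant. Suppose that $\mu^0=X\beta^0$ with $s$-sparse $\beta^0$, that $p/s\to\infty$ and $s\log(p/s)=o(n)$, and that $\phi(L,S)\to1$. With $t=s\sqrt{\log(p/s)}$ the bound becomes
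\[
\big((1+\eta)^2a^2+o(1)\big)\,\frac{2\sigma^2s\log(p/s)}{n}.
\]
For $a$ close to one and small $\eta$, this approaches the minimax risk for orthogonal designs, which \citet{SC} showed to be attained by SLOPE with known variance.

\subsection*{Square Root LASSO}

Now all weights equal $\lambda$, and we let $n\to\infty$. All other quantities may depend on $n$, except for the two constants $M>1$ and $\ell>1$ in
\begin{equation}\label{eq:regime}
p=n^{M+o(1)},\qquad\lambda=(\ell+o(1))\sqrt{\frac{2\log p}{n}}.
\end{equation}
Define
\[
\boxed{K^*:=\max\left\{1,\ \frac{M-1}{1+(\ell^2-1)M}\right\}.}
\]

\begin{corollary}[Square Root LASSO]\label{c:lasso}
Assume \eqref{eq:regime} and let $K>K^*$. If $\ell^2>2(1-1/M)$, then $K=1$ is also permitted. There are constants $L$ and $C$ such that, for all designs and non-empty sets $S$ with $\lambda^2s/\phi^2(L,S)\to0$, all $\mu^0$ and $\sigma$, and all non-random $\beta$ supported in $S$,
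\begin{equation}\label{eq:lasso}
\nn{X\bh-\mu^0}^2\le K\nn{X\beta-\mu^0}^2+C\,\frac{\sh^2\lambda^2s}{\phi^2(L,S)}
\end{equation}
with probability tending to one.
\end{corollary}

\begin{proof}
Let $a^*=\ell\sqrt{M/(M-1)}$. Then $K^*=\max\{1,1/((a^*)^2-1)\}$, and $a^*>\sqrt2$ is equivalent to $\ell^2>2(1-1/M)$. So we can choose $a\in(1,a^*)$ and $\eta>0$ with $K_\eta(a)\le K$. Choose also $1<a_0<\min\{a,\ell\}$.

Averaging over signs shows that some sign vector $\Delta$ on $S$ has $\nn{X\Delta}^2\le s$. Hence $\phi(L,S)\le1$, and so $s=o(n/\log n)$. For $h=\lceil n/\log n\rceil$ we have $\sqrt n\lambda/\omega_h\to a^*$. Also $\sqrt n\lambda/\omega_s\ge\sqrt n\lambda/\omega_1\to\ell$. For large $n$, Proposition \ref{p:sidak} therefore applies both to the pair $(a,h)$ and to the pair $(a_0,s)$. Now use Theorem \ref{th:gauss} with $\nu=1$, $q=3h=o(n)$, $q_0=3s$ and $t=\log p$, and note that $(q_0+t)/n=O(\lambda^2s)$.
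\end{proof}

\section{Lower Bound: Overfitting of the Square Root LASSO}\label{s:lower}

We now show that $K^*$ cannot be lowered. In the example the mean is constant, and the columns are centred Gaussian vectors shifted by a small common amount. The same coefficients can then fit the mean and the noise at once. This makes interpolation pay off at penalty levels at which the noise alone would be left unfitted.

\begin{theorem}\label{th:lower}
Let $p/n\to\infty$ and $\log p=o(n)$. Let $\Omega=\lVert\cdot\rVert_1$ and
\[
\lambda=(a+o(1))\sqrt{2\log(p/n)/n}
\]
with a fixed $a>0$. Fix $B>0$ with $B^2>a^2-1$. Then there are non-random designs $X$ and vectors $\beta^0$ with
\[
\nn{X_j}=1,\qquad\max_{i\ne j}|\ip{X_i}{X_j}|\to0,\qquad\nn{X\beta^0}^2=B^2\sigma^2,
\]
such that in the model $Y=X\beta^0+\sigma\xi$, for any choice of minimizer,
\[
\sh/\sigma\to0\qquad\text{and}\qquad\nn{X(\bh-\beta^0)}^2/\sigma^2\to1\qquad\text{in probability}.
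\]
\end{theorem}

\begin{proof}
By scale equivariance we may take $\sigma=1$. We first draw the design at random. Let $\one=(1,\dots,1)^T$, and let $\Pi$ be the orthogonal projection onto $\one^\perp$. Let $G_1,\dots,G_p$ be independent $\mathcal N(0,\Pi)$ vectors, independent of $\xi$. Put
\[
x:=\sqrt{\frac{2\log(p/n)}{n}},\qquad r_j:=\nn{G_j+Bx\one},\qquad X_j:=\frac{G_j+Bx\one}{r_j},\qquad\mu^0:=B\one.
\]
Note that $x\to0$ and $\sqrt n\,x\to\infty$. Since $\log p=o(n)$, Bernstein's inequality and a union bound give
\[
\max_j|r_j-1|=o_P(1),\qquad\max_{i\neq j}|\ip{X_i}{X_j}|=o_P(1).
\]
The vectors $G_j+Bx\one$ have a density on an affine hyperplane that misses the origin. So $X$ has rank $n$ almost surely, and $\mu^0=X\beta^0$ for some $\beta^0$ that depends only on $X$. Finally $\nn{Y}\to y:=\sqrt{1+B^2}$ in probability, and $y>a$. None of the $o_P(1)$ terms below depends on the choice of minimizer.

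\medskip\noindent\underline{Step 1:} an upper bound on the minimum of \eqref{eq:est}. We condition on $\xi$ and let $\zeta=\Pi\xi/\lVert\Pi\xi\rVert_2$. Write $G_j=g_j\zeta+G_j'$ with $g_j=G_j^T\zeta$. The $g_j$ are independent standard normal variables, and they are independent of the $G_j'$. Let $I$ be the set of indices of the $n$ largest $g_j$, and let $\bar g$ be the average of these $n$ values. We claim that
\[
\bar g=(1+o_P(1))\sqrt{2\log(p/n)}.
\]
Indeed, $n\psi(\bar g)\le\sum_j\psi(g_j)=O_P(p)$ by \eqref{eq:psi}, which gives the upper bound. For fixed $0<\eta<1$, the number of $g_j$ above $(1-\eta)\sqrt{2\log(p/n)}$ is binomial with mean $p(n/p)^{(1-\eta)^2+o(1)}$. This mean divided by $n$ tends to infinity, so Chebyshev's inequality gives the lower bound.

The set $I$ is independent of the $G_j'$. Hence $R:=n^{-1}\sum_{j\in I}G_j'$ satisfies $\E\nn{R}^2\le1/n=o(x^2)$. Define $\beta^\dagger_j=r_j/(nx)$ for $j\in I$ and $\beta^\dagger_j=0$ otherwise. Then
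\[
X\beta^\dagger=B\one+\frac{\bar g}{x\lVert\Pi\xi\rVert_2}\,\Pi\xi+\frac Rx.
\]
The coefficient of $\Pi\xi$ tends to one in probability, and $\nn{\xi-\Pi\xi}=o_P(1)$. Thus $\nn{Y-X\beta^\dagger}=o_P(1)$, while $\lambda\lVert\beta^\dagger\rVert_1=a+o_P(1)$. Comparing $\bh$ with $\beta^\dagger$ gives $\sh+\lambda\lVert\bh\rVert_1\le a+o_P(1)$, and therefore
\begin{equation}\label{eq:up}
x\lVert\bh\rVert_1\le1-\sh/a+o_P(1).
\end{equation}

\noindent\underline{Step 2:} a lower bound on $\lVert\bh\rVert_1$. Let $h=\lceil n/\log(p/n)\rceil$. Then $h\to\infty$, $h=o(n)$ and $\omega_h/\sqrt n=(1+o(1))x$. We condition on $X$ and apply Proposition \ref{p:sidak} with $S=\varnothing$, with factor one, and with the constant weights $\omega_h/\sqrt n$. Lemma \ref{l:conc} with $t=h$ then shows that, with probability tending to one,
\[
\ip{\xi}{X\Delta}\le(1+o(1))\,x\lVert\Delta\rVert_1+4\sqrt{h/n}\,\nn{X\Delta}\quad\text{for all }\Delta.
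\]
Furthermore $\ip{\mu^0}{X_j}=B^2x/r_j$. Comparison with the zero vector gives $\sh\le\nn{Y}$, so $\nn{X\bh}\le2\nn{Y}=O_P(1)$. Hence
\begin{equation}\label{eq:low}
\nn{Y}^2-\nn{Y}\,\sh\le\ip{Y}{X\bh}\le\big(y^2+o_P(1)\big)\,x\lVert\bh\rVert_1+o_P(1).
\end{equation}

\noindent\underline{Step 3:} conclusion. Inserting \eqref{eq:up} into \eqref{eq:low} gives
\[
y^2-y\sh\le y^2(1-\sh/a)+o_P(1),\qquad\text{that is,}\qquad y\,(y/a-1)\,\sh\le o_P(1).
\]
As $y>a$, we get $\sh=o_P(1)$. So there is a sequence $\eta_n\to0$ such that, with probability at least $1-\eta_n$ over $(X,\xi)$, the matrix $X$ has rank $n$, $\max_{i\ne j}|\ip{X_i}{X_j}|\le\eta_n$, and every minimizer has $\sh\le\eta_n$. By Fubini's theorem, there is a realization of $X$ for which this event has conditional probability at least $1-\eta_n$. We fix such a realization. Then $X\bh-\mu^0=\xi-\sh\uh$ has norm $1+o_P(1)$.
\end{proof}

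The value $1/x$ in Step 1 is, to first order, the known $\ell_1$-cost of interpolating noise with a Gaussian design, see \citet{WDY}. The common shift lets the estimator fit the mean at no additional cost.

\begin{corollary}
Assume \eqref{eq:regime}. If $0<K<K^*$, then the conclusion of Corollary \ref{c:lasso} is false for every choice of $L$ and $C$. Thus $K^*$ is the exact infimum of the valid leading constants.
\end{corollary}

\begin{proof}
Take $\beta=0$ and $S=\{1\}$. If the columns have norm one and their mutual inner products are at most $\eta_n$ in modulus, then $\nn{X\Delta}^2\ge\lVert\Delta\rVert_2^2-\eta_n\lVert\Delta\rVert_1^2$. Hence $\phi^2(L,S)\ge1-\eta_n(1+L)^2$. Since $\sh\le\nn{Y}$, the remainder in \eqref{eq:lasso} is $o_P(\sigma^2)$ whenever $\eta_n\to0$ and $\nn{\mu^0}=O(\sigma)$.

If $K^*>1$, we use Theorem \ref{th:lower} with $a=a^*$ and $(a^*)^2-1<B^2<1/K$. After division by $\sigma^2$, the left hand side of \eqref{eq:lasso} tends to one and the right hand side tends to $KB^2<1$. If $K^*=1$, we take $\mu^0=\sigma\one$ and a realization of the columns $G_j/\nn{G_j}$ with $\eta_n\to0$. These columns are orthogonal to $\mu^0$, so the left hand side is at least $\sigma^2$.
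\end{proof}

\begin{remark}
The same example shows that the limiting constant $\max\{1,1/(c^2-1)\}$ of Theorem \ref{th:main} and Corollary \ref{c:wd} is optimal for fixed designs and Gaussian errors. Let $1<c<\ell<\sqrt2$. For the $\ell_1$-norm we have $\lambda^m\le(1+o_P(1))\sqrt{2\log(p)/n}$. So the conditions of Corollary \ref{c:wd} with $\delta=0$ hold with probability tending to one, and $\bar\tau,\gamma\to0$ in probability. Yet no leading constant below $K^*$ is valid, and $K^*\to1/(c^2-1)$ as $\ell\downarrow c$ and $M\to\infty$. In particular, the factor $3(1+f)$ in \eqref{eq:old} cannot be replaced by any number below $\sqrt2$.
\end{remark}

\section{Discussion}

A sharp oracle inequality for square root regularization needs neither a bound on the signal nor an assumption against overfitting. The estimator may overfit. But if the penalty exceeds the noise level by a factor larger than $\sqrt2$, it does so only when the sparse candidates predict at least as badly.

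For smaller factors, not knowing the variance has a cost. The LASSO with known variance and penalty level above $\lVert X^T\epsilon\rVert_\infty/n$ never predicts worse than the zero vector \citep{KLT}. The square root LASSO at the corresponding level can be worse by any factor below $K^*$, and $K^*$ tends to $\max\{1,M-1\}$ as $\ell\downarrow1$. For $\ell=1.1$, the value recommended by \citet{BCW11}, the inequality is sharp for $M\le2.53$, while $K^*$ approaches $4.76$ for large $M$. The choice $\lambda=2\sqrt{\log(p)/n}$ gives a sharp inequality for every $M$.

The lower bound concerns the worst design, and a given design may behave better. It also relies on the weights being constant. For the square root SLOPE we have shown that every factor above $\sqrt2$ is sufficient, but we have not determined the smallest sufficient factor.

\end{document}
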